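# Approximating Nested Aggregation Queries with Pilot Sampling and Block Sampling: The Optimal Error at Every Depth (Technical Report)

Claude

*Autonomous unpublished manuscript*

| Symbol | Meaning |
|---|---|
| $D$, $N$ | database, viewed as a set of pages, and its number of pages |
| $B$, $n$ | maximum number of rows on a page, and $n=NB$ |
| $D_t$ | block sample that keeps each page independently with probability $t$ |
| $\theta$ | total sample rate, pilot samples included |
| $d$, $c$ | number of operators in a query, and their stability |
| $\mathrm{src}(y)$, $\mathrm{blk}(y)$ | sources and blockers of a record $y$ |
| $P(y)$, $w(y)$ | pages from which $y$ is derived, and its weight |
| $\mathcal C_i(X)$ | level-$i$ candidates derived from pages in $X$ |
| $C$ | constant depending only on $c$ and $d$, which may change between uses |

Table 1. Notations. Logarithms are natural.

## 1 SUPPORTED QUERIES AND ERRORS

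This section defines a class of nested queries. It then states the optimal error with which block sampling can answer them, and compares this result with earlier work.

The report [1] and the PilotDB system [19] derive a priori error guarantees for `COUNT`, `SUM` and `AVG` by commuting block sampling with the operators below the aggregate. An inner aggregate does not commute with sampling. If only part of a group is sampled, the inner query emits a record that is absent from the true result, and later operators consume it. We show that a vanishing fraction of the pages still suffices, at every fixed nesting depth and for every page layout.

**Query Scope.** Let $\mathcal R_0$ be the set of all possible rows, each carrying its address. Let $\mathcal R_i$ be the set of records that the $i$-th operator could emit. A record remembers how it was derived, so duplicates are distinct records.

**Definition 1.1.** (Stable Operator) Suppose each $y\in\mathcal R_i$ has a finite nonempty set of *sources* $\mathrm{src}(y)\subseteq\mathcal R_{i-1}$ and a set of *blockers* $\mathrm{blk}(y)\subseteq\mathcal R_{i-1}\setminus\mathrm{src}(y)$. The associated operator is
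$$
O_i(V)=\{y\in\mathcal R_i:\ \mathrm{src}(y)\subseteq V,\ \ \mathrm{blk}(y)\cap V=\emptyset\}.
$$
It is *$c$-stable* if $|O_i(V)\,\triangle\,O_i(V')|\le c\,|V\triangle V'|$ for all finite $V,V'\subseteq\mathcal R_{i-1}$.

The description by sources and blockers comes from Clarkson and Shor [4], and the stability condition from McSherry [12]. Table 2 gives examples.

| Operator | Sources | Blockers | $c$ |
|---|---|---|---|
| Selection, projection, `UNION ALL`, key lookup in a table that is read in full | one record | none | $1$ |
| `GROUP BY` with any aggregates and any `HAVING` condition on the group | the group | other records with its key | $2$ |
| `DISTINCT`, `UNION`, `INTERSECT`, `EXCEPT` | all copies of a value | further copies | $2$ |
| Top $b$ records of each group | the group | other records with its key | $2b$ |
| Inner, outer, semi or anti equi-join with at most $b$ records per key | the records with a key | other records with that key | $2b^2$ |
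| Window function over at most $b$ consecutive records around the current one | the frame | records that would enter the frame | $2b$ |

Table 2. Stable SQL operators.

Groups may be arbitrarily large. Inner aggregates may be `MAX`, `MIN`, `COUNT DISTINCT`, medians or user-defined functions. The join is defined to emit nothing for a key with more than $b$ records, which changes no answer on a database that respects the bound. Both of its inputs may come from sampled tables.

Any plan built from these operators can be written as a sequence of stable operators. To do so, tag each record with its table name and let each operator also copy the tables needed later. This adds at most one to $c$.

**Error Semantics.** Let $V_0$ be the set of rows of $D$, and let $V_i=O_i(V_{i-1})$ for $c$-stable operators $O_1,\dots,O_d$, where $c,d\ge1$. A *$(c,d)$-query* returns
$$
Q(D)=\sum_{y\in V_d}v(y),
$$
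where $v$ takes values in the unit ball of $\ell_2$. An outermost `COUNT`, or a `SUM` of values in $[-1,1]$, has this form with one coordinate per output group. We measure error in the Euclidean norm, so one bound covers all output groups.

An estimator knows the query, $N$ and $B$, and sees only $D_\theta$. We assume nothing about the distribution of the data or the placement of rows on pages.

**Theorem 1.2.** (Upper Bound) *For every $(c,d)$-query $Q$, every $N\ge3$ and every $\theta\in(0,1/2]$, there is an estimator $\hat Q$ such that, on every database with $N$ pages,*
$$
\mathbb E\,\|\hat Q-Q(D)\|\ \le\ C\,n\,\min\left\{1,\ \frac{\log(1/\theta)}{\log\log N}\right\}.
$$

The bound is matched by the following $(2,2)$-query $Q^*$.

```sql
SELECT COUNT(DISTINCT s)
FROM (SELECT SUM(v) AS s FROM T GROUP BY a) AS totals
```

**Theorem 1.3.** (Lower Bound) *There are absolute constants $\kappa>0$ and $N_0$ with the following property. For all $N\ge N_0$, $B\ge1$ and $\theta\in(0,1/2]$, every estimator has a database on which*
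$$
\mathbb E\,|\hat Q-Q^*(D)|\ \ge\ \kappa\,n\,\min\left\{1,\ \frac{\log(1/\theta)}{\log\log N}\right\}.
$$

**Corollary 1.4.** (A Priori Guarantee) *There is $\gamma=\gamma(c,d)>0$ such that, for $\varepsilon\in(0,1)$ and $p\in(0,1/2]$, the sample rate*
$$
\theta=\min\left\{1,\ \lceil 8\log(1/p)\rceil\,(\log N)^{-\gamma\varepsilon}\right\}
$$
*suffices to answer any $(c,d)$-query within $\varepsilon n$ with failure probability at most $p$.*

This gives a guarantee in the style of [1]. For a relative error $e<1$ and a threshold $g\le1$, take $\varepsilon=eg$. With probability $1-p$, every output group whose aggregate is at least $gn$ is reported with relative error at most $e$. Some threshold is necessary, because small distinct counts cannot be estimated to relative error from small samples [2].

**Earlier Work.** Hou et al. [9] gave sampling estimators for relational algebra expressions, and Joshi and Jermaine [11] treated subqueries such as `NOT EXISTS`. For block samples, Chaudhuri et al. [3] studied histograms and distinct counts. Narayanan et al. [13] obtained instance-optimal or nearly instance-optimal estimators of means, histograms and quantiles.

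The closest guarantees come from work on unseen species [7, 17], including a version in which each observation is a set [6]. They concern one level of grouping, as Table 3 shows.

| Query | Optimal error divided by $n$ | Reference |
|---|---|---|
| `COUNT` or `SUM` over one table | $\Theta(N^{-1/2})$ | classical |
| `COUNT DISTINCT` of a stored column | $N^{-\Theta(\theta)}$ | [14, 18] |
| Histogram of the group sizes of one `GROUP BY`, in $\ell_1$ | $\Theta(1/\log N)$ | [10] |
| Stable queries of any fixed depth $d\ge2$ | $\Theta(1/\log\log N)$ | this report |

Table 3. Worst-case errors at a fixed rate $\theta\le1/2$. The cited results have one row per page.

The table might suggest that each additional level costs another logarithm. Theorem 1.2 shows that the order of the error stops growing at depth two.

To our knowledge, it was not previously known that this class can be approximated from $o(N)$ pages at all. General conversions from local algorithms to sampling algorithms [5] do not apply, since checking that a group has no further rows can require a full scan. Our results concern worst-case rates. The constant $C$ is large, and we make no claim of a practical speedup.

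## 2 PRELIMINARIES OF EXTRAPOLATION IN THE SAMPLE RATE

This section identifies statistics whose value on the whole database can be recovered from their expectations on small samples. We first bound the expectation at complex sample rates, and then derive an extrapolation formula.

**Definition 2.1.** A *probe of width $K$* is an ordered list of subsets of $D$, each of size at most $K$. On $X\subseteq D$, it returns the position of the first subset contained in $X$, or reports that there is none. A function $f:2^D\to[0,1]$ is a *$(q,K)$-statistic* if $f(X)$ can be computed with at most $q$ adaptive probes of width $K$.

Probes appear only in the analysis, and they may depend on $D$. For such an $f$, define the polynomial
$$
\varphi(t)=\sum_{X\subseteq D}f(X)\,t^{|X|}(1-t)^{N-|X|}.
$$
Then $\varphi(t)=\mathbb E f(D_t)$ for $t\in[0,1]$, and $\varphi(1)=f(D)$. The next proof uses a decision tree like the one in proofs of Håstad's switching lemma [8].

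**Lemma 2.2.** (Complex Rates) *If $t\in[0,1]$ and $u\in\mathbb C$ satisfies $|u|\le1/(8K)$, then $|\varphi(t(1-u))|\le4^q$.*

*Proof.* For $Y\subseteq D$, let $\psi_Y(u)$ be the expectation of $f$ after each page of $Y$ is deleted independently with probability $u$. The identity $\varphi(t(1-u))=\mathbb E\,\psi_{D_t}(u)$ holds for $u\in[0,1]$. Both sides are polynomials in $u$, so it holds for complex $u$. It suffices to bound $\psi_Y(u)$ for a fixed $Y$.

We compute $f$ by a decision tree on the deletion bits. To answer a probe, take the first listed set that lies in $Y$ and contains no page known to be deleted. If there is none, report this. Otherwise inspect its uninspected pages one at a time. If a deleted page is found, start a new attempt. If none is found, return this set's position.

Each attempt inspects at most $K$ pages, and it either answers a probe or finds a new deleted page. Hence a leaf that has seen $j$ deleted pages and $k$ kept pages satisfies $k\le K(q+j)$. Its contribution to $\psi_Y(u)$ has modulus at most $|u|^j|1-u|^k$.

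Put $\lambda=1/(K+1)$. Then $|u|\le\lambda/4$, and
$$
\left(\frac{|1-u|}{1-\lambda}\right)^{k}\le\left[\left(1+\frac1{8K}\right)\left(1+\frac1K\right)\right]^{K(q+j)}\le4^{q+j}.
$$
The contribution is therefore at most $4^q\lambda^j(1-\lambda)^k$. The numbers $\lambda^j(1-\lambda)^k$ are the leaf probabilities at deletion rate $\lambda$, so they sum to one. ∎

Complex analysis was applied to one-level problems in [10, 14]. We use classical interpolation by a Blaschke product, after a change of variable that depends on $K$.

**Lemma 2.3.** (Extrapolation) *For $\tau\in(0,1)$ and integers $K,m\ge1$, there are rates $t_1,\dots,t_m\in(0,\tau]$ and real coefficients $\alpha_1,\dots,\alpha_m$ with $\sum_j|\alpha_j|\le\exp(4m)$ such that every $(q,K)$-statistic satisfies*
$$
\Big|\varphi(1)-\sum_{j=1}^m\alpha_j\varphi(t_j)\Big|\le4^q\exp\left(-\tau^{18K}m/2\right).
$$
*The rates and coefficients depend only on $\tau$, $K$ and $m$.*

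*Proof.* For $|z|<1$, let $G(z)=\varphi\big((1-z)^{1/(18K)}\big)$, using the principal branch. Write $\log(1-z)=s+\zeta$, where $s=\min\{0,\log|1-z|\}$. Then $|\zeta|^2\le(\log2)^2+\pi^2/4<4$, and so
$$
\left|\exp\left(\frac{\zeta}{18K}\right)-1\right|\le\exp\left(\frac1{9K}\right)-1\le\frac1{8K}.
$$
Lemma 2.2 with $t=\exp(s/(18K))$ gives $|G(z)|\le4^q$.

Set $h=\tau^{18K}$ and define
$$
z_j=1-\frac h2\left(1+\frac jm\right),\qquad t_j=(1-z_j)^{1/(18K)},
$$
$$
b(z)=\prod_{j=1}^m\frac{z_j-z}{1-z_jz},\qquad \alpha_j=-\frac{b(0)}{z_j\,b'(z_j)}.
$$
Then $t_j\le\tau$ and $0<b(0)\le\exp(-hm/2)$. For $r<1$ close to one, the residue theorem gives
$$
\frac1{2\pi i}\oint_{|z|=r}\frac{G(z)\,b(0)}{z\,b(z)}\,dz=G(0)-\sum_j\alpha_jG(z_j).
$$
As $r\to1$, $|b(z)|\to1$ uniformly on the contour. This proves the error bound.

For the coefficients, use $b(0)/z_j\le1$, $|z_i-z_j|=h|i-j|/(2m)$ and $1-z_iz_j\le2h$. These give
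$$
|\alpha_j|\le\prod_{i\ne j}\frac{1-z_iz_j}{|z_i-z_j|}\le\frac{(4m)^{m-1}}{(j-1)!\,(m-j)!}.
$$
The sum over $j$ is at most $(8m)^{m-1}/(m-1)!\le8^m\exp(m)\le\exp(4m)$. ∎

## 3 PRUNING INTERMEDIATE RECORDS WITH PILOT SAMPLING

This section uses pilot samples to rewrite a query so that Lemma 2.3 applies. We first select a small family of intermediate records. We then show that restricting the query to this family changes its answer little.

**Intuition.** A group with $r$ rows can produce $\binom rK$ different partial aggregates from $K$ of its rows. Any of them could block a true record at the next level, and there are too many to check with few probes. However, a partial group is implausible if the pilot shows many other members of that group. We express this through a weight. The weights will have total $O(n)$, while most true records will have a weight that is not too small.

**Notation.** Fix $\tau\le1/6$ and an integer $K\ge1$. Let $Z_1,\dots,Z_d$ be independent pilot samples, each the union of two independent copies of $D_\tau$. For a row $y$, let $P(y)$ consist of its page. For a later record, let $P(y)=\bigcup_{s\in\mathrm{src}(y)}P(s)$.

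We repeatedly use the following consequence of stability, obtained by deleting or inserting one record:
$$
\text{any record is a source of at most $c$ members of $O_i(V)$, and blocks at most $c$ of them.}\tag{1}
$$

### 3.1 Weights and Candidates

We define sets $\mathcal C_i$ of *candidates* by induction, and write $\mathcal C_i(X)=\{y\in\mathcal C_i:P(y)\subseteq X\}$. The set $\mathcal C_0$ consists of the rows of $D$, each with weight $\tau$.

For $y\in\mathcal R_i$ with $\mathrm{src}(y)\subseteq\mathcal C_{i-1}$, and for $Z\subseteq D$, put
$$
w_Z(y)=\tau^{|P(y)|}\prod_{s\in\mathrm{src}(y)}w(s)\prod_{b\,\in\,\mathrm{blk}(y)\cap\mathcal C_{i-1}(Z\cup P(y))}\big(1-w(b)\big).\tag{2}
$$
The weight of $y$ is $w(y)=w_{Z_i}(y)$. We put $y$ in $\mathcal C_i$ if $w(y)\ge\tau^K$.

Every weight satisfies $w(y)\le\tau^{|P(y)|}\le\tau$. A candidate therefore has at most $K$ pages and at most $K$ sources. All records with a given source set $S$ belong to $O_i(S)$, so by (1) there are at most $c$ of them. By induction, $\mathcal C_i(X)$ and its weights can be computed from $X$ and the pilots alone.

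**Lemma 3.1.** (Few Candidates) *Let $W_i=\sum_{y\in\mathcal C_i}w(y)$. For a page $x$, let $a_i(x)$ count the $y\in\mathcal C_i$ with $x\in P(y)$. Then*
$$
\mathbb E\,W_i\le c^in,\qquad|\mathcal C_i|\le\tau^{-K}W_i,\qquad\mathbb E\,a_i(x)^2\le B^2\,(c\tau^{-K})^{2i}.
$$

*Proof.* The middle inequality follows from the definition of a candidate. The other two hold for $i=0$. For $i\ge1$, condition on $Z_1,\dots,Z_{i-1}$. For $s\in\mathcal C_{i-1}$, define
$$
T_s(Z)=\sum_{y:\ s\in\mathrm{src}(y)\subseteq\mathcal C_{i-1}}w_Z(y).
$$

First let $Z$ have the law of $D_\tau$. For a fixed $P\subseteq D$, the set $Z\cup P$ has the law of $Z$ conditioned on $P\subseteq Z$, an event of probability $\tau^{|P|}$. Thus
$$
\mathbb E\,w_Z(y)=\mathbb E\Big[\mathbf 1\{P(y)\subseteq Z\}\prod_{s'\in\mathrm{src}(y)}w(s')\prod_{b\in\mathrm{blk}(y)\cap\mathcal C_{i-1}(Z)}(1-w(b))\Big].
$$
Given $Z$, form a random set $V$ by keeping each member of $\mathcal C_{i-1}(Z)$ independently with probability equal to its weight. The right-hand side is exactly $\mathbb P[y\in O_i(V)]$. Summing over $y$ and applying (1), we obtain
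$$
\mathbb E\,T_s(Z)\le c\,\mathbb P[s\in V]\le c\,w(s).
$$

Now write $Z_i=Z'\cup Z''$, with $Z'$ and $Z''$ independent copies of $D_\tau$. The function $T_s$ is nonincreasing under inclusion. Hence $T_s(Z_i)\le T_s(Z')$ and $T_s(Z_i)^2\le T_s(Z')\,T_s(Z'')$, which give
$$
\mathbb E\,T_s(Z_i)\le c\,w(s),\qquad\mathbb E\,T_s(Z_i)^2\le c^2.\tag{3}
$$

Every candidate has a source, so $W_i\le\sum_sT_s(Z_i)$. By (3), the conditional expectation of $W_i$ is at most $cW_{i-1}$.

A candidate that uses page $x$ has a source that uses $x$. Therefore
$$
a_i(x)\le\tau^{-K}\sum_{s\in\mathcal C_{i-1}:\ x\in P(s)}T_s(Z_i).
$$
By Cauchy–Schwarz and (3), the conditional expectation of $a_i(x)^2$ is at most $c^2\tau^{-2K}a_{i-1}(x)^2$. Induction completes the proof. ∎

### 3.2 The Pruned Query

Let $M=\lceil K\tau^{-K}\rceil$. For $X\subseteq D$, let $U_0(X)$ be the set of rows on $X$, and define
$$
U_i(X)=\big\{y\in O_i(U_{i-1}(X)):\ y\in\mathcal C_i,\ \ |\mathrm{blk}(y)\cap\mathcal C_{i-1}(X)|\le M\big\}.\tag{4}
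$$
By induction, $U_i(X)\subseteq\mathcal C_i(X)$. The *pruned query* is
$$
H(X)=\sum_{y\in U_d(X)}v(y).
$$
It can be computed from $X$ and the pilots.

**Lemma 3.2.** (Pruning Error) $\ \mathbb E\,\|H(D)-Q(D)\|\le Cn/K$.

*Proof.* Write $U_i=U_i(D)$, $F_0=U_0$ and $F_i=O_i(U_{i-1})$. Every record of $F_i$ has a weight, since its sources are candidates. Define
$$
\ell(y)=\log(1/w(y)),\qquad L_i=\sum_{y\in F_i}\ell(y).
$$

We have $|P(y)|\le\sum_{s\in\mathrm{src}(y)}|P(s)|$ and $|P(s)|\log(1/\tau)\le\ell(s)$. Also, $-\log(1-w)\le2w$ for $w\le1/2$. Taking logarithms in (2) therefore gives
$$
\ell(y)\le2\sum_{s\in\mathrm{src}(y)}\ell(s)+2\sum_{b\in\mathrm{blk}(y)\cap\mathcal C_{i-1}}w(b).
$$
Sum this over $y\in F_i$. By (1), and because $U_{i-1}\subseteq F_{i-1}$,
$$
L_i\le2c\,(L_{i-1}+W_{i-1}).
$$
Since $L_0\le n\log(1/\tau)$, Lemma 3.1 yields $\mathbb E\,L_i\le Cn\log(1/\tau)$.

A record of $F_i$ is omitted from $U_i$ for one of two reasons.

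1. It is not a candidate. Then $\ell(y)>K\log(1/\tau)$, so there are at most $L_i/(K\log(1/\tau))$ such records.
2. It has more than $M$ blockers in $\mathcal C_{i-1}$. By (1), there are at most $c|\mathcal C_{i-1}|/M\le cW_{i-1}/K$ such records.

Thus $\mathbb E|F_i\setminus U_i|\le Cn/K$. Stability gives
$$
|U_i\triangle V_i|\le c\,|U_{i-1}\triangle V_{i-1}|+|F_i\setminus U_i|.
$$
The lemma follows because $U_0=V_0$ and $\|H(D)-Q(D)\|\le|U_d\triangle V_d|$. ∎

## 4 ESTIMATING THE ANSWER WITH BLOCK SAMPLING

This section shows that the pruned query can be extrapolated and has small variance. We then assemble the estimator and prove the upper bounds.

### 4.1 The Pruned Query on a Sample

**Lemma 4.1.** (Few Probes) *Fix the pilots. For every $y\in\mathcal C_i$, the function $X\mapsto\mathbf 1\{y\in U_i(X)\}$ is a $((4M)^i,K)$-statistic.*

*Proof.* For $i=0$, one probe suffices. For $i\ge1$, list the members of $\mathrm{blk}(y)\cap\mathcal C_{i-1}(X)$ one at a time. Each step is one probe, whose list consists of the sets $P(b)$ for the candidate blockers $b$ not yet found. These sets have size at most $K$. If $M+1$ blockers are found, answer zero.

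Otherwise, test recursively whether each source and each listed blocker belongs to $U_{i-1}(X)$. There are at most $K+M\le2M$ tests. Since $U_{i-1}(X)\subseteq\mathcal C_{i-1}(X)$, we have $y\in U_i(X)$ exactly when all sources belong and no listed blocker does. The number of probes satisfies
$$
q_i\le M+1+2Mq_{i-1}\le4Mq_{i-1}.\qquad∎
$$

**Lemma 4.2.** (Variance) *Let $\mu(t)=\mathbb E[H(D_t)\mid Z_1,\dots,Z_d]$, where $D_t$ is independent of the pilots. For every $t\in[0,1]$,*
$$
\mathbb E\,\|H(D_t)-\mu(t)\|^2\le C\,\tau^{-2dK}\,n^2/N.
$$

*Proof.* Fix the pilots, a page $x$ and a set $X\subseteq D\setminus\{x\}$. Put $X'=X\cup\{x\}$ and $\Delta_i=|U_i(X)\triangle U_i(X')|$. Then $\Delta_0=a_0(x)$.

The sets $O_i(U_{i-1}(X))$ and $O_i(U_{i-1}(X'))$ differ in at most $c\Delta_{i-1}$ records. A record in both sets is treated differently by (4) only if it has a blocker in $\mathcal C_{i-1}(X')\setminus\mathcal C_{i-1}(X)$. By (1), there are at most $c\,a_{i-1}(x)$ such records. Hence
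$$
\Delta_i\le c\,\big(\Delta_{i-1}+a_{i-1}(x)\big),\qquad\text{and so}\qquad\|H(X')-H(X)\|\le C\sum_{i<d}a_i(x).
$$

The Efron–Stein inequality [16] bounds the variance of a function of independent bits by the sum, over the bits, of the expected squared change caused by flipping that bit. Apply it to each coordinate of $H$ and add the results. The conditional variance is at most $C\sum_{x\in D}\sum_{i<d}a_i(x)^2$. By Lemma 3.1, its expectation is at most $CNB^2\tau^{-2dK}$. ∎

### 4.2 Aggregate Error Estimation

Set
$$
\tau=\frac{\theta}{2d+1},\qquad K=\left\lfloor\frac{\log\log N}{40\,d\log(1/\tau)}\right\rfloor,\qquad m=\left\lceil\frac{\log N}{16}\right\rceil.
$$
If $K=0$, the estimator returns zero. Otherwise it proceeds as follows.

1. Obtain $2d+1$ independent copies of $D_\tau$ from $D_\theta$. To do so, thin $D_\theta$ to rate $1-(1-\tau)^{2d+1}\le\theta$. Give each remaining page $2d+1$ independent Bernoulli$(\tau)$ membership bits, conditioned on not all being zero.
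2. Combine $2d$ of the copies into the pilots $Z_1,\dots,Z_d$.
3. Take $t_j$ and $\alpha_j$ from Lemma 2.3. For each $j$, thin the last copy to a sample $X_j$ of rate $t_j$.
4. Return $\hat Q=\sum_{j=1}^m\alpha_jH(X_j)$.

*Proof of Theorem 1.2.* Since $\theta\le1/2$, we have $\log(1/\tau)\le C\log(1/\theta)$. Since $O_i(\emptyset)=\emptyset$, stability gives $\|Q(D)\|\le c^dn$. These two facts settle the case $K=0$.

For $K\ge1$, it suffices to bound the expected error by $Cn/K$. Write
$$
\hat Q-Q(D)=\big[H(D)-Q(D)\big]+\Big[\sum_j\alpha_j\mu(t_j)-\mu(1)\Big]+\sum_j\alpha_j\big[H(X_j)-\mu(t_j)\big].\tag{5}
$$
Lemma 3.2 bounds the expected norm of the first term by $Cn/K$.

Our parameters satisfy $\tau^{-dK}\le(\log N)^{1/40}$ and $M\le2\tau^{-2K}$. Consequently,
$$
q:=(4M)^d\le8^d(\log N)^{1/20},\qquad\tau^{18K}m/2\ge(\log N)^{11/20}/32.
$$

For the second term, condition on the pilots and write
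$$
\mu(t)=\sum_{y\in\mathcal C_d}v(y)\,\mathbb P[y\in U_d(D_t)].
$$
By Lemma 4.1, Lemma 2.3 applies to each of these probabilities, with the same rates and coefficients. Lemma 3.1 gives $\mathbb E|\mathcal C_d|\le c^d\tau^{-K}n$. The expected norm of the second term is therefore at most
$$
c^d\,n\,(\log N)^{1/40}\exp\left(2\cdot8^d(\log N)^{1/20}-\frac{(\log N)^{11/20}}{32}\right)\le\frac{Cn}{\log N}.
$$

For the third term, the triangle inequality and Lemma 4.2 give an expected norm of at most
$$
C\exp(4m)\,\tau^{-dK}\,\frac n{\sqrt N}\le Cn\,N^{-1/4}(\log N)^{1/40}\le\frac{Cn}{\log N}.
$$
This step does not require the $X_j$ to be independent of one another. Since $K\le\log N$, each term of (5) has expected norm at most $Cn/K$. ∎

*Proof of Corollary 1.4.* Let $C$ be the constant of Theorem 1.2. Put $\gamma=1/(12C)$, $\theta_0=(\log N)^{-\gamma\varepsilon}$ and $J=\lceil8\log(1/p)\rceil$. If $J\theta_0\ge1$, read all pages.

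Otherwise $\theta_0\le1/2$. Split the sample into $J$ independent samples of rate $\theta_0$, as in step 1, and compute an estimate from each. By Markov's inequality, each estimate is within $\varepsilon n/3$ of $Q(D)$ with probability at least $3/4$. By Hoeffding's inequality, more than half are this accurate, except with probability $\exp(-J/8)\le p$.

Return an estimate that is within $2\varepsilon n/3$ of more than half of the estimates. On the preceding event such an estimate exists, and any such estimate is within $\varepsilon n$ of $Q(D)$. ∎

## 5 LIMITS OF BLOCK SAMPLING

This section proves Theorem 1.3. It then shows that neither part of Definition 1.1 can simply be dropped.

### 5.1 Lower Bound for Two Levels of Grouping

We start from the known hardness of distinct counting [17, 18]. For completeness we include a proof, using a generating function of the kind found in [10, 14].

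**Lemma 5.1.** (Distinct Counting) *There is $\kappa_0>0$ such that the following holds for all large $N$. Suppose each entry of a list in $\{0,\dots,N\}^N$ is revealed independently with probability $\rho\le1/(2\log N)$. Then every randomized estimator of the number of distinct entries has expected error at least $\kappa_0N$ on some list.*

*Proof.* A sample can be thinned, so we may take $\rho=1/(2\log N)$. Let
$$
A(z)=(1-z)^6\exp\left(-\frac2{1-z}\right)=\sum_{j\ge0}A_jz^j.
$$
On the unit disk, $\operatorname{Re}\,1/(1-z)>1/2$, so $A'''$ is bounded. Cauchy's estimate gives $A_j=O(j^{-3})$. Moreover, $\sum_jA_j=0$ and $A_0>0$.

Normalize the positive and negative parts of $(A_j)$ to probability distributions $\pi_+$ and $\pi_-$. They have the same normalizer, and their means are at most a constant $\nu$. Also, $\pi_+(0)>0=\pi_-(0)$.

Thinning a count at rate $\rho$ replaces $A(z)$ by
$$
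A(1-\rho+\rho z)=\rho^6(1-z)^6\exp\left(-\frac2{\rho(1-z)}\right).
$$
This function and its first two derivatives are $O(\exp(-1/\rho))=O(N^{-2})$ on the disk. By Cauchy's estimate, the thinned versions of $\pi_+$ and $\pi_-$ have total variation distance $O(N^{-2})$.

Fix a small constant $\eta>0$, and let $G=\lfloor\eta N/\nu\rfloor$. Give the values $1,\dots,G$ independent multiplicities, all drawn from $\pi_+$ or all from $\pi_-$. Let $R$ be their sum. Pad the list with $N-R$ zeros and shuffle it uniformly. If $R>N$, use the all-zero list.

Up to a uniform shuffle, the sample is described by the observed counts $Y=(Y_1,\dots,Y_G)$ and a $\mathrm{Bin}(N-R,\rho)$ count of zeros. The two laws of $Y$ are at distance $O(1/N)$.

To handle the zeros, let $R'=\lfloor\sum_gY_g/\rho\rfloor$. Markov's inequality and the binomial variance give
$$
\mathbb P[\max(R,R')>N/2]\le4\eta,\qquad\mathbb E|R-R'|\le\sqrt{\eta N/\rho}+1.
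$$
For $r\ge N/2$, the distance between $\mathrm{Bin}(r,\rho)$ and $\mathrm{Bin}(r+1,\rho)$ is $\rho$ times the largest point probability of the former, which is $O(\sqrt{\rho/N})$. Replacing the count of zeros by a $\mathrm{Bin}(\max\{N-R',0\},\rho)$ variable thus changes either joint law by $O(\sqrt\eta)+o(1)$. The replacement can be generated from $Y$ alone. For a small enough $\eta\le1/8$, the two sample laws are therefore at distance at most $1/4$.

Under $\pi_-$, the list has at least $G$ distinct entries with probability at least $1-\eta$. Under $\pi_+$, it has at most $(1-\pi_+(0)/2)G$ with probability $1-o(1)$. Under one of the two laws, the estimator must therefore err by at least $\pi_+(0)G/4$ with probability at least $1/4$. ∎

The inner `SUM` of $Q^*$ lets us split each entry into $k$ additive secret shares. This lowers the effective sample rate from $\theta$ to $\theta^k$, while using only $k$ times as many pages.

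*Proof of Theorem 1.3.* Set
$$
k=\left\lceil\frac{2\log\log N}{\log(1/\theta)}\right\rceil,\qquad N'=\lfloor N/k\rfloor.
$$
Then $N'\to\infty$ uniformly in $\theta$, and $\theta^k\le(\log N)^{-2}\le1/(2\log N')$ for large $N$.

Given a list $u\in\{0,\dots,N'\}^{N'}$, build a random table as follows. Reserve $k$ pages for each index $i$, and leave any remaining pages empty. For each $s\in\{0,\dots,B-1\}$, create a group with key $(i,s)$ that has one row on each of these $k$ pages. Its first $k-1$ values are independent and uniform in $\{1,\dots,n^4\}$. Its last value makes the group total equal to $Bu_i+s$. The answer to $Q^*$ is $B$ times the number of distinct entries of $u$.

Each total is at most $2n$. The law of any proper subset of a group's values is therefore within total variation distance $2/n^3$ of its law when the total is zero.

We can now simulate a block sample of this table from a rate-$\theta^k$ sample of $u$.

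- If $u_i$ is revealed, generate and reveal all $k$ of its pages.
- Otherwise, generate these pages with all totals zero. Reveal a rate-$\theta$ sample of them, conditioned on missing at least one.

There are at most $n$ groups, so the simulated sample is within distance $2/n^2$ of the true one.

Take any estimator of $Q^*$ and clip its output to $[0,n]$, which cannot increase its error. Running it on the simulated sample and dividing by $B$ gives an estimator to which Lemma 5.1 applies. For some list, and hence for some fixed table, the expected error for $Q^*$ is at least
$$
\kappa_0N'B-2/n\ \ge\ \frac{\kappa_0\,n}{3k}.
$$
Finally, $1/k\ge\frac13\min\{1,\log(1/\theta)/\log\log N\}$. ∎

### 5.2 Queries Outside the Scope

**Sources and Blockers without Stability.** In a semi-join with unbounded fan-out, one row can decide whether half of the database qualifies. A sample misses its page with probability $1-\theta$. The worst-case error is then $\Omega(n)$ for every $\theta\le1/2$.

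**Stability of the Answer Alone.** It is also insufficient that each row changes the answer by at most one. Following Shamir [15], take $B=1$ and a prime field with more than $N$ elements. Let page $i\in\{1,\dots,N\}$ hold $f(i)$, where $f$ is a random polynomial of degree at most $r=\lfloor3N/4\rfloor$ with a prescribed value at zero.

Ask for the largest number of pages that agree with a polynomial of degree at most $r$ vanishing at zero. One page changes this number by at most one. The answer is $N$ if $f(0)=0$, and at most $r$ if $f(0)=1$. Any $r$ pages have the same distribution in both cases, so a sample of rate $1/2$ has error $\Omega(N)$.
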